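# Rank Lifting Beyond the Minimum Angle

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen hidden layer can fit arbitrary real labels on $k$ inputs exactly when its activation matrix has rank $k$. For Gaussian weights and sign activations, the best published sufficient width is $O(k/\theta)$, where $\theta$ is the smallest angle between two input lines. We determine the width required by *each individual dataset*, in every dimension, up to a factor $O(\log k)$. Let $\theta_{ij}$ be the pairwise angles, let $\kappa$ be the spectral norm of the matrix with off-diagonal entries $1/\sin\theta_{ij}$ and zero diagonal, and let $\delta_i=\min_{j\ne i}\sin\theta_{ij}$. We prove that $n\ge560\kappa$ neurons give full rank except with probability $\sum_i e^{-n\delta_i/560}$. Conversely, every dataset contains a cluster certifying that the resulting width is within $O(\log k)$ of optimal, and this logarithmic gap is attained. We also show that one draw of the weights simultaneously lifts all datasets in $\mathbb R^d$ with $\kappa\le cn/(d\log(2n/d))$, including those chosen after the weights are seen.

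## 1 INTRODUCTION

Wide networks can interpolate their training data before any hidden weight is trained. If a random layer sends $k$ inputs to linearly independent feature vectors, a linear readout fits every labeling. The question is how many neurons this takes.

Drago et al. (2026) studied this *rank lifting* problem for Gaussian weights and sign activations. Their main theorem gives a sufficient width of order $k2^k\sqrt d/\theta$ for $\theta$-separated inputs in $\mathbb R^d$. Becchetti et al. (2026) reduced it to order $k/\theta$.

Both bounds see the geometry of the data only through its minimum angle and dimension. The experiments of Drago et al. indicate that the other angles matter too. In fact, two datasets with the same $k$, $d$ and $\theta$ can require widths that differ by a factor of order $k/\log k$ (Section 4.1). No bound in these three parameters can therefore be accurate on all datasets. Both theorems also require the data to be fixed before the weights are drawn.

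**Our contributions.** We remove both limitations, using one matrix built from all pairwise angles.

- We give an explicit sufficient width for every dataset (Theorem 4.3). It is never more than a constant multiple of the bound of Becchetti et al., and it can be smaller by a factor of order $k$.
- We prove that this width is optimal within $O(\log k)$ on every dataset (Theorem 4.6). Beyond width $\kappa$, making the feature vectors linearly independent costs only a constant factor more than making them distinct up to sign.
- We prove a guarantee for all datasets at once (Theorem 4.7). It costs a factor $d$ and a logarithm, and the factor $d$ is necessary (Proposition 5.2).
- We construct datasets whose width is of order $\kappa$, while close pairs and dense clusters account for only a $1/\log k$ fraction of it (Proposition 5.1).

## 2 RELATED WORK

Drago et al. (2026) observed that a linear relation among the features cannot hold on both sides of a hyperplane that takes part in it. Becchetti et al. (2026), the closest work to ours, combined this with a coupling of nearby Gaussian vectors. They showed that a new neuron breaks any given relation with probability at least $\theta/4\pi$. Hence $n\ge(8\pi/\theta)\max\{k,4\log(1/\varepsilon)\}$ neurons give full rank with probability $1-\varepsilon$, for sign and other homogeneous activations.

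Our Lemma 4.1 refines that one-step estimate. Its proof adapts the disjoint "gradient regions" of Zou and Gu (2019). The use of reciprocal distances to control random projections is classical; see Mattila (1990). The main new steps are the summation over supports in Lemma 4.2 and the converse in Lemma 4.5. The former borrows the random ordering of Radhakrishnan (1997) and is close in spirit to the container method of Kleitman and Winston (1982).

Dirksen et al. (2022, 2024) prove data-dependent bounds for separating or memorizing one fixed dichotomy, using deeper networks with biases. Full rank handles all labelings at once. Theorem 4.6 resembles the conjecture of Kahn and Kalai (2007), proved by Park and Pham (2024), in that a first-moment obstruction locates a threshold up to a logarithm. We do not use their theorem, and our obstruction is a single subset of the data.

For two points, Theorem 4.7 is the known bound on the cell diameters of a random tessellation (Jacques et al., 2013; Bilyk and Lacey, 2015). We extend it from distinct codes to linearly independent ones.

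## 3 PRELIMINARIES AND PROBLEM

Throughout, $C,c>0$ denote universal constants that may change between occurrences, and $\asymp$ is equality up to such constants. Logarithms are natural unless a base is shown, and $\operatorname{sign}(0)=1$.

**Problem definition.** A *family* is a matrix $X=[x_1,\dots,x_k]\in\mathbb R^{d\times k}$ with $k\ge2$ nonzero, pairwise non-collinear columns. Lengths do not affect signs, so we normalize the columns. Let $W\in\mathbb R^{n\times d}$ have independent rows $w_1,\dots,w_n\sim\mathcal N(0,I_d)$, and put $Y=\operatorname{sign}(WX)$. We write $w$ for a generic row of $W$ and $z(w)=\operatorname{sign}(X^Tw)$.

Let $n_{\rm rk}$ be the least $n$ for which $\operatorname{rank}Y=k$ with probability at least $1/2$. Let $n_{\rm inj}$ be the least $n$ for which, with probability at least $1/2$, no two columns of $Y$ are equal or opposite. Clearly $n_{\rm inj}\le n_{\rm rk}$. We ask: *which geometric features of $X$ determine $n_{\rm rk}$?*

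**Reciprocal angles.** Let $\theta_{ij}$ be the angle between $x_i$ and $x_j$, and set
$$\rho_{ij}=\sin\theta_{ij},\qquad \delta_i=\min_{j\ne i}\rho_{ij},\qquad \delta=\min_i\delta_i .$$
Since $\rho_{ij}=\|x_ix_i^T-x_jx_j^T\|_F/\sqrt2$, $\rho$ is a metric. For $\theta\in(0,\pi/2]$, the family is *$\theta$-separated* if $\delta\ge\sin\theta$. Define
$$K_{ij}=1/\rho_{ij}\quad(i\ne j),\qquad K_{ii}=0,\qquad \kappa=\kappa(X)=\|K\|_{\rm op}.$$
Then $k-1\le\kappa\le\max_i\sum_jK_{ij}\le(k-1)/\delta$.

For $S\subseteq[k]$, let $\phi_S(i)=\sum_{j\in S}K_{ij}$. If $|S|\ge2$, the Cauchy–Schwarz inequality gives
$$h(S):=\sum_{i\in S}\frac1{\phi_S(i)}\ \ge\ \frac{|S|^2}{\mathbf 1_S^TK\mathbf 1_S}\ \ge\ \frac{|S|}{\kappa}.\tag{1}$$

We also need an elementary inequality. If $e$ is a unit vector and $x=e+y$, $x'=e+y'$ with $y,y'\perp e$, then
$$\|y-y'\|\le\|x\|\,\|x'\|\sin\angle(x,x').\tag{2}$$
Indeed, the right side is twice the area of the triangle $0,x,x'$, whose height over the side $xx'$ is at least one.

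**Clusters.** For $|S|\ge2$, define
$$p(S)=\min_{\sigma\in\{\pm1\}^S}\mathbb P\big(z(w)_S\notin\{\sigma,-\sigma\}\big),\qquad \Lambda=\max_{|S|\ge2}\frac{|S|-1}{p(S)}.$$
Thus $p(S)$ is the probability that a neuron splits $S$, when the lines in $S$ are oriented to make this as unlikely as possible. We call $\Lambda$ the *cluster density*.

The function $p$ is increasing in $S$, and $p(\{i,j\})=\arcsin(\rho_{ij})/\pi\in[\rho_{ij}/\pi,\rho_{ij}/2]$. In particular, columns $i$ and $j$ are equal or opposite with probability at most $2e^{-n\rho_{ij}/\pi}$. Considering the closest pair, and then a union bound over all pairs, gives
$$\Lambda\ge2/\delta,\qquad n_{\rm inj}\le C\delta^{-1}\log k.\tag{3}$$

**Standard tools.** We use the following results.

- *Chernoff bound.* A sum of independent $[0,1]$-valued variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
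- *Efron–Stein inequality* (Boucheron et al., 2013, Chapter 3). If $Q$ is a function of independent variables and $Q^{(a)}$ is any function of all but the $a$-th, then $\operatorname{Var}Q\le\sum_a\mathbb E(Q-Q^{(a)})^2$.
- *Fernique's bound* (Ledoux and Talagrand, 1991, Chapter 11). Let $(G_j)$ be a centered Gaussian process on a finite metric space $(T,\rho)$ with $\|G_j-G_l\|_{L^2}\le\rho_{jl}$. For every probability measure $\mu$ on $T$,
$$\mathbb E\max_{j\in T}G_j\le C\max_{j\in T}\int_0^{\operatorname{diam}T}\sqrt{\log\frac1{\mu\{l:\rho_{jl}\le\epsilon\}}}\,d\epsilon .$$
- *The $\epsilon$-net bound* (Blumer et al., 1989). Suppose a suitably measurable class of sets has at most $\Pi$ traces on any $2n$ points, and $\epsilon n\ge8$. The probability that $n$ independent samples all miss some member of measure at least $\epsilon$ is at most $2\Pi\,2^{-\epsilon n/2}$. Our classes are semialgebraic, so the measurability condition holds.

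## 4 RANK LIFTING

For $u\in\mathbb R^k$, put $F_u(w)=u^Tz(w)$. The matrix $Y$ is rank deficient exactly when $F_u$ vanishes at every row of $W$ for some $u\ne0$. The support of such a $u$ has at least two elements.

**Eliminating supports.** We fix the support of a possible relation, bound the probability that it survives all $n$ neurons, and sum over supports. The first lemma says how quickly a relation is broken.

**Lemma 4.1** (Breaking a relation). *If $u$ has support $S$ and $|S|\ge2$, then $\mathbb P(F_u(w)\ne0)\ge h(S)/20$.*

Using (1) for each of the $\binom ks$ supports of size $s$ would require width of order $\kappa\log k$. The second lemma saves this logarithm, by showing that few supports have small $h(S)$.

**Lemma 4.2** (Counting supports). *Let $N\ge\kappa$ and $A=\sum_ie^{-N\delta_i}$. Then*
$$\sum_{S\subseteq[k],\ |S|\ge2}e^{-13Nh(S)}\le e^A-1 .$$

Both lemmas are proved in Section 4.2. Together they yield our main result.

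**Theorem 4.3.** *For every family $X$, in every dimension, and every $n\ge560\kappa$,*
$$\mathbb P(\operatorname{rank}Y<k)\le\sum_{i=1}^ke^{-n\delta_i/560}.$$

*Proof.* Fix $S$ with $|S|\ge2$, and reveal the neurons one at a time. Let $U_a$ be the space of $u\in\mathbb R^S$ with $F_u(w_1)=\dots=F_u(w_a)=0$. Set $M_a=2^{\dim U_a}$ if $U_a$ contains a vector with support exactly $S$, and $M_a=0$ otherwise. Then $M_0=2^{|S|}$ and $M_{a+1}\le M_a$.

Condition on $w_1,\dots,w_a$ and suppose $M_a>0$. Apply Lemma 4.1 to a vector of $U_a$ with support $S$. With probability at least $h(S)/20$, the next neuron lowers the dimension, and then $M_{a+1}\le M_a/2$. Hence
$$\mathbb EM_n\le2^{|S|}\big(1-h(S)/40\big)^n .$$
A kernel vector of $Y$ with support $S$ forces $M_n\ge2$. By Markov's inequality, one exists with probability at most $2^{|S|-1}e^{-nh(S)/40}$.

Put $N=n/560\ge\kappa$. Then $n/40=14N$, and $2^{|S|}\le e^{Nh(S)}$ by (1). Lemma 4.2 gives
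$$\mathbb P(\operatorname{rank}Y<k)\le\frac12\sum_{|S|\ge2}e^{-13Nh(S)}\le\frac{e^A-1}2 .$$
This is at most $A$ when $A\le1$, and the theorem is trivial when $A>1$. □

For a $\theta$-separated family, $n\ge560\max\{k,\log(k/\varepsilon)\}/\sin\theta$ therefore gives failure probability at most $\varepsilon$. Since $\log k\le k$, this recovers the bound of Becchetti et al. (2026) up to its constant.

### 4.1 Warm-up: Two families with the same minimum angle

Work in $\mathbb R^{k+1}$. In the first family, $x_1$ and $x_2$ form an angle $\theta$ and all other pairs are orthogonal. Then $\kappa\le k+1/\sin\theta$, and $\delta_i=1$ for $i\ge3$. Theorem 4.3 gives $n_{\rm rk}\le C(k+1/\theta)$.

In the second family, every pair forms an angle $\theta$, so $\kappa=(k-1)/\sin\theta$. Theorem 4.6 below gives $n_{\rm rk}\ge ck/(\theta\log k)$.

At $\theta=1/k$, the first family needs order $k$ neurons and the second at least order $k^2/\log k$. The bound $k/\theta$ is quadratic for both, whereas $\kappa$ tells them apart.

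The norm $\kappa$ also detects low dimension. Fix $d\ge3$. By packing, the $j$-th nearest neighbor of a point in a $\theta$-separated family is at distance $\Omega_d(\theta j^{1/(d-1)})$. Summing a row of $K$ shows that $\kappa$ is $O_d(k^{1-1/(d-1)}/\theta)$, and Theorem 4.3 gives the same bound for $n_{\rm rk}$.

### 4.2 Arbitrary families

*Proof of Lemma 4.1.* For $i\in S$, let $\eta_i=1/(4\phi_S(i))\le1/4$. Write $w=tx_i+v$ with $v\perp x_i$. Then $t$ is standard normal and independent of $v$, and $\langle v,x_j\rangle\sim\mathcal N(0,\rho_{ij}^2)$. Define
$$E_i^\pm=\big\{0<\pm t<\eta_i,\ \ |\langle v,x_j\rangle|>2\eta_i\text{ for all }j\in S\setminus\{i\}\big\},\qquad E_i=E_i^+\cup E_i^- .$$
The condition on $v$ fails with probability at most
$$\sum_{j\in S\setminus\{i\}}\frac{4\eta_i}{\sqrt{2\pi}\,\rho_{ij}}=\frac1{\sqrt{2\pi}}<\frac25 .$$
The standard normal density exceeds $1/3$ on $[0,1/4]$. Therefore
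$$\mathbb P(E_i^+)\ge\frac{\eta_i}3\cdot\frac35=\frac1{20\phi_S(i)} .$$

On $E_i$, for every $j\in S\setminus\{i\}$, the number $\langle w,x_j\rangle$ has the sign of $\langle v,x_j\rangle$, and
$$|\langle w,x_j\rangle|>\eta_i>|\langle w,x_i\rangle| .$$
Thus $i$ is the unique minimizer of $|\langle w,x_j\rangle|$ over $j\in S$, and the events $E_i$ are disjoint.

The reflection $t\mapsto-t$ preserves Gaussian measure and exchanges $E_i^+$ with $E_i^-$. Among the signs indexed by $S$, it changes only the $i$-th. It therefore changes $F_u$ by $\pm2u_i\ne0$, so $F_u$ is nonzero at one point, at least, of each reflected pair. Hence $\mathbb P(E_i\cap\{F_u\ne0\})\ge\mathbb P(E_i^+)$. Summing over $i\in S$ finishes the proof. □

To prove Lemma 4.2, we construct a random subset of $[k]$ that equals each $S$ with probability at least $e^{-A-13Nh(S)}$.

*Proof of Lemma 4.2.*

*Step 1) A growth process.* Let $(Z_t)$ be a continuous-time Markov chain on subsets of $[k]$ with $Z_0=\emptyset$. In state $Z$, each $i\notin Z$ is added at rate
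$$r_i(Z)=e^{-N\delta_i}+\big(\phi_Z(i)/N\big)^2 .$$
Elements are never removed. Since $N\ge\kappa$, the total rate satisfies
$$R(Z)\le A+\|K\mathbf 1_Z\|^2/N^2\le A+|Z| .$$
Also $R(\emptyset)=A$, so $\mathbb P(Z_1\ne\emptyset)=1-e^{-A}$.

*Step 2) The probability of reaching $S$.* Fix $S$ with $|S|\ge2$. For arrival times $(t_i)\in[0,1]^S$, put $S_i=\{j\in S:t_j<t_i\}$. The density of a trajectory is the product of its jump rates times $\exp(-\int_0^1R(Z_t)\,dt)$. Hence
$$\mathbb P(Z_1=S)\ge e^{-A-|S|}\int_{[0,1]^S}\prod_{i\in S}r_i(S_i)\,dt\ \ge\ \exp\Big(-A-|S|+\sum_{i\in S}\mathbb E\log r_i(S_i)\Big).\tag{4}$$
The last step is Jensen's inequality, with the $t_i$ independent and uniform on $[0,1]$.

*Step 3) The cost of one arrival.* Fix $i\in S$ and write $\phi=\phi_S(i)$. Given $t_i$, the variable
$$\delta_i\phi_{S_i}(i)=\sum_{j\in S\setminus\{i\}}\delta_iK_{ij}\mathbf 1\{t_j<t_i\}$$
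is a sum of independent $[0,1]$-valued terms with total mean $t_i\delta_i\phi$. By the Chernoff bound, the event $\phi_{S_i}(i)\le t_i\phi/2$ has probability at most
$$\int_0^1e^{-t\delta_i\phi/8}\,dt\le\frac8{\delta_i\phi}.$$
On this event we use $-\log r_i(S_i)\le N\delta_i$. Off it we use $-\log r_i(S_i)\le2\log^+\!\big(2N/(t_i\phi)\big)$, where $\log^+=\max\{\log,0\}$. Since $\int_0^1\log^+(b/t)\,dt\le b$ for all $b>0$,
$$-\mathbb E\log r_i(S_i)\le\frac{8N}\phi+\frac{4N}\phi=\frac{12N}{\phi_S(i)} .$$

Substitute this into (4) and use $|S|\le Nh(S)$. We obtain $\mathbb P(Z_1=S)\ge e^{-A}e^{-13Nh(S)}$. These probabilities sum to at most $1-e^{-A}$, which proves the lemma. □

### 4.3 Optimality for each family

Let $\nu$ be the solution of $\sum_ie^{-\nu\delta_i}=1/2$, and note that $\nu\ge\log(2k)>1$. Theorem 4.3 gives $n_{\rm rk}\le560(\kappa+\nu)$, a quantity computable from the pairwise angles. The next two lemmas compare its terms with necessary conditions for full rank. They are proved in Appendices A and B.

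**Lemma 4.4** (Collisions). *Every family satisfies $\nu\le10(\kappa+n_{\rm inj})$.*

**Lemma 4.5** (Norm–cluster inequality). *Every family satisfies $\kappa\le C\Lambda\log k$.*

**Theorem 4.6.** *For every family, in every dimension,*
$$\max\{n_{\rm inj},\Lambda/2\}\ \le\ n_{\rm rk}\ \le\ 560(\kappa+\nu)\ \le\ 6160(\kappa+n_{\rm inj})\ \le\ C\Lambda\log k .$$
*In particular, $\kappa+\nu$ determines $n_{\rm rk}$ within a factor $O(\log k)$. It does so within a constant factor whenever $\kappa=O(\Lambda+n_{\rm inj})$.*

*Proof.* Choose $S$ attaining $\Lambda$ and $\sigma$ attaining $p(S)$, and restrict $Y$ to the columns in $S$. Rows equal to $\pm\sigma$ span at most one dimension, so full rank requires at least $|S|-1$ other rows. Their expected number is $np(S)$. By Markov's inequality, $\mathbb P(\operatorname{rank}Y=k)\le n/\Lambda$. Together with $n_{\rm inj}\le n_{\rm rk}$, this gives the first inequality.

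The second inequality is Theorem 4.3, and the third is Lemma 4.4. The last follows from Lemma 4.5 and (3). □

### 4.4 All families at once

We now let the inputs depend on the weights.

**Theorem 4.7.** *Let $n\ge d\ge2$. With probability at least $1-4(2en/d)^{-4d}$, the following holds for every $k$ and every family $X\in\mathbb R^{d\times k}$:*
$$\kappa(X)\le\kappa_0:=\frac{n}{160\,d\log_2(2en/d)}\quad\Longrightarrow\quad\operatorname{rank}\operatorname{sign}(WX)=k .$$

*Proof.* Put $G=(2en/d)^d$. For $s\ge2$, let $\mathcal R_s$ be the class of all sets
$$\Big\{w:\sum_{i=1}^su_i\operatorname{sign}\langle w,x_i\rangle\ne0\Big\},\qquad u\in\mathbb R^s,\quad x_1,\dots,x_s\in\mathbb R^d .$$
Fix $2n$ values of $w$. Homogeneous halfspaces have VC dimension $d$, so by Sauer's lemma the $x_i$ produce at most $G^s$ sign matrices of size $2n\times s$. For a given matrix, the rows orthogonal to $u$ are exactly those in the span of some set of at most $s$ rows. This leaves at most $(2n+1)^s\le G^s$ possibilities. Thus $\mathcal R_s$ has at most $G^{2s}$ traces.

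Apply the $\epsilon$-net bound with $\epsilon_s=s/(20\kappa_0)$. We have $\epsilon_sn\ge8$ and $2^{-\epsilon_sn/2}=G^{-4s}$. So, except with probability $\sum_{s\ge2}2G^{-2s}\le4G^{-4}$, every member of every $\mathcal R_s$ of Gaussian measure at least $\epsilon_s$ contains a row of $W$.

On this event, let $\kappa(X)\le\kappa_0$ and let $u$ have support of size $s\ge2$. By Lemma 4.1 and (1), the set $\{F_u\ne0\}\in\mathcal R_s$ has measure at least $\epsilon_s$. It contains a row of $W$, so $\operatorname{sign}(WX)u\ne0$. Vectors with support of size one are never in the kernel. □

In particular, $C(dk/\theta)\log(2k/\theta)$ neurons lift all $\theta$-separated families of size $k$ simultaneously.

### 4.5 Collinear vectors and other activations

Collinear inputs almost surely give equal or opposite columns. For such data, Theorems 4.3 and 4.6 apply after keeping one input from each line.

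Theorem 4.3 also extends to the activations $\psi(t)=c_+t_+^q+c_-(-t)_+^q$, where $q\ge0$ is an integer and $c_-\ne(-1)^qc_+$. These include ReLU. Becchetti et al. (2026) show that $\sum_iu_i\psi(\langle w,x_i\rangle)$ is a polynomial on each region cut out by the support of $u$, and cannot vanish identically on two adjacent regions. The reflected points in Lemma 4.1 lie in adjacent regions, so that lemma is unchanged. A column now vanishes with probability at most $2^{-n}$, which adds $k2^{-n}$ to the failure bound. Our lower bounds are claimed only for sign activations.

## 5 TIGHTNESS ANALYSIS

### 5.1 Fixed families

Both ends of the range $\Lambda/2\le n_{\rm rk}\le C\Lambda\log k$ occur, up to constants.

An orthonormal family has $\kappa=k-1\le\Lambda$ and $\nu=\log(2k)$, so $n_{\rm rk}\asymp\Lambda$.

For $k$ equally spaced lines in the plane, a subset $S$ cuts the circle into $|S|$ antipodal pairs of arcs, each pair of probability at least $1/k$. Hence $\Lambda\le k$. Full rank requires a neuron in each of the $k$ pairs cut out by the whole family, so $n_{\rm rk}\ge ck\log k$ by the coupon collector bound.

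In this planar example the logarithm comes from collisions. One might therefore hope to replace $\kappa+n_{\rm inj}$ by $\Lambda+n_{\rm inj}$ in Theorem 4.6. That is false.

**Proposition 5.1.** *For each $k=16^m$, $m\ge1$, there is a family in $\mathbb R^3$ with $\Lambda+n_{\rm inj}\le Ck$ and $n_{\rm rk}\asymp\kappa\asymp k\log k$.*

*Proof.* We use a random Cantor set. Starting from $[0,1]^2$, split each current square into four quadrants, and keep one independently and uniformly chosen quadrant of each quadrant. After $m$ rounds this leaves a union $R_m$ of $4^m$ squares of side $4^{-m}$. Peres and Solomyak (2002) prove that the length of the projection of $R_m$, averaged over directions and over the construction, is at most $C/m$. Fix a realization whose average over directions is at most $C/m$.

Divide each square of $R_m$ into $4^m$ squares of side $8^{-m}$. Take as inputs the vectors $(1,y)$, where $y$ ranges over their $k$ centers. By (2), the $\rho$-distance between two inputs is at least $\|y-y'\|/3$. Thus (3) gives $n_{\rm inj}\le Ck^{3/4}\log k\le Ck$.

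Consider a set $S$ of at least two centers, with Euclidean diameter $r\ge8^{-m}$. If $r\le4^{-m}$, then $|S|\le C(8^mr)^2\le Ckr$. Otherwise choose $g$ with $4^{-g}\le r<4^{1-g}$. The set meets $O(1)$ squares of round $g$, each containing $k4^{-g}$ centers, so again $|S|\le Ckr$. Since $p(S)\ge r/(3\pi)$, we get $\Lambda\le Ck$.

A neuron $w=(\xi,v)$ defines the line $\xi+\langle v,y\rangle=0$. Given $v$, its offset $-\xi/\|v\|$ has density at most $\|v\|/\sqrt{2\pi}$. The length and direction of $v$ are independent, so the line meets $R_m$ with probability at most $C/m$.

Rows whose lines miss $R_m$ are constant on each of its squares, so they span at most $4^m=\sqrt k$ dimensions. Full rank needs at least $k-\sqrt k$ other rows, and Markov's inequality gives $n_{\rm rk}\ge ckm$. The remaining estimates follow from Theorem 4.6 and $\kappa\ge k-1$. □

### 5.2 Families chosen after the weights

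The next bound matches the consequence of Theorem 4.7 for $\theta$-separated families, up to logarithmic factors. Its proof follows the counting argument for coin weighing of Erdős and Rényi (1963).

**Proposition 5.2.** *Let $k\ge2$, $\sin\theta\le1/4$ and $d\ge2+2\log_2k$. Suppose that, with probability at least $1/2$, $W$ lifts every $\theta$-separated family of size $k$ to rank $k$. Then $n\ge c\,dk/(\theta\log^{3/2}k)$.*

*Proof.* By volume, the unit ball of $e_1^\perp$ contains $M\ge2^{d-1}\ge k$ points at mutual distances at least $1/2$. For each such point $y$, put $x(y)=e_1+\tau y$ with $\tau=4\sin\theta\le1$. These vectors are $\theta$-separated by (2).

Let $J$ be a uniformly random set of $m=\lfloor k/2\rfloor$ of the points, independent of $W$, and put $V=\sum_{y\in J}\operatorname{sign}(Wx(y))$. If $W$ has the assumed property, then $V$ determines $J$, because two sets with equal sums give a relation among at most $k$ inputs. Writing $\mathsf H$ for Shannon entropy and $\xi=W_{11}$, we obtain
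$$cdk\le\frac12\log\binom Mm\le\mathsf H(V\mid W)\le n\,\mathsf H(V_1\mid\xi).$$

Given $\xi$, the variable $V_1$ takes at most $m+1$ values. It equals $m\operatorname{sign}\xi$ except with probability $q(\xi)\le\min\{1,me^{-\xi^2/2\tau^2}\}$. The binary entropy of $q$ is at most $2\sqrt q$, so the entropy of $V_1$ given $\xi$ is at most $(2+\log m)\sqrt{q(\xi)}$. Finally,
$$\mathbb E\sqrt{q(\xi)}\le\int_{\mathbb R}\min\{1,\sqrt m\,e^{-t^2/4\tau^2}\}\,dt\le C\tau\sqrt{\log k}.$$
Hence $cdk\le Cn\theta\log^{3/2}k$. □

## 6 DISCUSSION AND OUTLOOK

Up to one logarithm, the width needed to lift a dataset can be read from its pairwise angles. The ratio $\kappa/(k-1)$ lies between the average and the maximum, over $i$, of the mean reciprocal sine from $x_i$ to the other inputs. The relevant statistic is thus a harmonic mean of angles. This gives a rigorous counterpart to the observation of Drago et al. (2026) that the distribution of angles affects rank growth.

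We have not determined $n_{\rm rk}$ within a constant factor for all datasets. Proposition 5.1 suggests that doing so would involve fine estimates on projections of Cantor sets. Logarithmic gaps also remain between Theorem 4.7 and Proposition 5.2. Our constants are not optimized, and our results concern rank only, with no claim about conditioning or generalization.

## A PROOF OF LEMMA 4.4

Let $m=\max\{\lceil\kappa\rceil,n_{\rm inj}\}\le\kappa+n_{\rm inj}$. It suffices to show that $\sum_ie^{-10m\delta_i}\le1/2$. Padding the inputs with zeros, we may assume $d\ge4$.

**Nearest-neighbor wedges.** For each $i$, choose $i'\ne i$ with $\rho_{ii'}=\delta_i$, and let $\sigma_i=\operatorname{sign}\langle x_i,x_{i'}\rangle$. Define
$$D_i=\{w:z(w)_i\ne\sigma_iz(w)_{i'}\},\qquad\text{so that}\qquad\mathbb P(D_i)=\frac{\arcsin\delta_i}\pi\le\frac{\delta_i}2 .$$
We claim that for $i\ne j$,
$$\mathbb P(D_i\cap D_j)\le\frac4\pi\,\delta_i\delta_jK_{ij}.\tag{5}$$

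Take a four-dimensional subspace containing $x_i,x_{i'},x_j,x_{j'}$, and let $\omega$ be the normalized projection of $w$ onto it. On $D_i$, the vector $\omega$ is orthogonal to some point of the short arc from $x_i$ to $\sigma_ix_{i'}$. Hence $|\langle\omega,x_i\rangle|\le\delta_i$. Likewise, $|\langle\omega,x_j\rangle|\le\delta_j$ on $D_j$.

Since $\omega$ is uniform on a 3-sphere, its projection onto $\operatorname{span}(x_i,x_j)$ is uniform on the unit disk. The two inequalities confine that projection to a parallelogram of area $4\delta_i\delta_j/\rho_{ij}$. This proves (5).

**Empty wedges.** For $b>0$, let $I_b=\{i:m\delta_i\le b\}$. Let $Q$ count the $i\in I_b$ for which $D_i$ contains none of $w_1,\dots,w_m$. Since $1-q\ge e^{-2q}$ on $[0,1/2]$, we have $\mathbb EQ\ge|I_b|e^{-b}$.

Deleting $w_a$ changes $Q$ by at most $\sum_{i\in I_b}\mathbf 1\{w_a\in D_i\}$. The Efron–Stein inequality, (5) and $m\ge\kappa$ give
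$$\operatorname{Var}Q\le m\sum_{i,j\in I_b}\mathbb P(D_i\cap D_j)\le\frac b2|I_b|+\frac{4b^2}{\pi m}\mathbf 1_{I_b}^TK\mathbf 1_{I_b}\le\Big(\frac b2+2b^2\Big)|I_b| .$$

An empty wedge makes two columns equal or opposite. As $m\ge n_{\rm inj}$, it follows that $\mathbb P(Q=0)\ge1/2$. Therefore $(\mathbb EQ)^2\le2\operatorname{Var}Q$, which gives $|I_b|\le(b+4b^2)e^{2b}$. Finally,
$$\sum_ie^{-10m\delta_i}=\int_0^\infty10e^{-10b}|I_b|\,db\le10\int_0^\infty(b+4b^2)e^{-8b}\,db=\frac5{16}.\qquad\square$$

## B PROOF OF LEMMA 4.5

Write $B(i,r)=\{j\in[k]:\rho_{ij}\le r\}$ and $b_i(\ell)=|B(i,2^{-\ell})|$ for $\ell\in\mathbb Z$. We measure the growth of the data around $i$ at scale $2^{-\ell}$ by
$$H_i(\ell)=1+\sum_{m\ge1}2^{-m}\log\frac{b_i(\ell-2)}{b_i(\ell+m)}\ \ge1 .$$
We show that a ball contains few points of small growth, and that a point has large growth at few scales.

### B.1 Points of small growth

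Fix $i$, $\ell\ge0$ and $L\ge1$, and put $r=2^{-\ell}$. Let
$$T=\{j\in B(i,r)\setminus\{i\}:H_j(\ell)\le L^2\}.$$
We claim that
$$|T|\le C\Lambda rL.\tag{6}$$

If $T$ is nonempty, then $\Lambda r\ge2$ by (3), which settles the case $|T|=1$. If $|T|\ge2$, then $|T|\le2(|T|-1)\le2\Lambda p(T)$, so it suffices to prove $p(T)\le CrL$. This is trivial for $r=1$, and we assume $r\le1/2$.

For $j\in T$, put $y_j=x_j/\langle x_j,x_i\rangle-x_i$. Then $y_j\perp x_i$ and $\|x_i+y_j\|^2\le4/3$. By (2), $\|y_j-y_l\|\le\frac43\rho_{jl}$ for $j,l\in T$.

Let $\sigma_j=\operatorname{sign}\langle x_j,x_i\rangle$. We have $z(w)_T=\pm\sigma$ unless $-\langle w,x_i\rangle$ lies between the minimum and the maximum of the $\langle w,y_j\rangle$. The variable $\langle w,x_i\rangle$ is independent of these and has density at most $1/2$. By symmetry,
$$p(T)\le\mathbb E\max_{j\in T}\langle w,y_j\rangle .$$

Send each point of $B(i,2r)$ to a nearest point of $T$, and let $\mu$ be the image of the uniform measure. Fix $j\in T$ and $\epsilon\le r$. The ball $B(j,\epsilon)$ lies in $B(i,2r)$ and is sent into $B(j,2\epsilon)$. Also $B(i,2r)\subseteq B(j,4r)$. Hence
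$$\mu\big(B(j,2\epsilon)\big)\ge|B(j,\epsilon)|\,/\,b_j(\ell-2).$$
The diameter of $T$ is at most $2r$. Apply Fernique's bound to $G_j=\frac34\langle w,y_j\rangle$, split the integral dyadically, and use concavity of the square root:
$$p(T)\le Cr\max_{j\in T}\sum_{m\ge1}2^{-m}\sqrt{\log\frac{b_j(\ell-2)}{b_j(\ell+m)}}\le Cr\max_{j\in T}\sqrt{H_j(\ell)}\le CrL .$$
This proves (6).

Now group the points of the ball according to $4^q\le H_j(\ell)<4^{q+1}$, and apply (6) with $L=2^{q+1}$. This gives
$$\sum_{j\in B(i,2^{-\ell})\setminus\{i\}}\frac1{H_j(\ell)}\le\sum_{q\ge0}4^{-q}\,C\Lambda2^{-\ell}\,2^{q+1}\le C\Lambda2^{-\ell}.\tag{7}$$

### B.2 Summing over scales

Entries of $K$ with $\rho_{ij}>k/\Lambda$ are smaller than $\Lambda/k$, so together they form a matrix of norm at most $\Lambda$. By (3), every other pair $i\ne j$ satisfies $2/\Lambda\le\rho_{ij}\le k/\Lambda$. Its distance therefore lies in $(2^{-\ell-1},2^{-\ell}]$ for some $\ell$ in a fixed set $\mathcal L$ of at most $1+\log_2k$ nonnegative integers.

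As $\ell$ runs through $\mathbb Z$, $b_i(\ell)$ decreases from $k$ to $1$. Telescoping gives
$$\sum_{\ell\in\mathcal L}H_i(\ell)\le|\mathcal L|+\sum_{m\ge1}2^{-m}(m+2)\log k\le C\log k.\tag{8}$$

Since $K$ is symmetric with nonnegative entries, $\kappa=f^TKf$ for some unit vector $f\ge0$. At scale $\ell$, use
$$2f_if_j\le f_i^2\,\frac{H_i(\ell)}{H_j(\ell)}+f_j^2\,\frac{H_j(\ell)}{H_i(\ell)} .$$
By symmetry, followed by (7) and (8),
$$\kappa\le\Lambda+\sum_{\ell\in\mathcal L}2^{\ell+1}\sum_if_i^2H_i(\ell)\sum_{j\in B(i,2^{-\ell})\setminus\{i\}}\frac1{H_j(\ell)}\le\Lambda+C\Lambda\sum_if_i^2\sum_{\ell\in\mathcal L}H_i(\ell)\le C\Lambda\log k.\qquad\square$$
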